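\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Al}{\mathfrak{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Var}{Var}

\title[Damping a neutral-type system with several proportional delays]
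{On damping a neutral-type control system with several time-proportional delays
on a temporal tree: solvability beyond coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study minimum-energy damping of a neutral pantograph equation on a finite
temporal tree. The equation has constant coefficients on each edge and any
finite number of proportional delays, which need not be commensurable. We assume
that the most delayed derivative is present on all non-root edges of at least
one scenario. Let $A(\tau)$ be the symbol of the principal part on the root
edge, and let $\cI=\int_\R(1+\tau^2)^{-1}|A(\tau)|^{-2}\,d\tau$. If $\cI<\infty$,
then the variational problem and the equivalent boundary value problem are
uniquely solvable for all weights and lower-order coefficients, with an a priori
estimate of sharp order $\sqrt{\cI}$. If $\cI=\infty$ and the initial state is
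nonzero, then for almost all weights and lower-order coefficients there is no
solution. The integral is finite for almost all leading coefficients. By
contrast, for two or more contraction factors with rationally independent
logarithms, the energy functional fails to be coercive on a nonempty open set of
these coefficients.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Differential equations on metric graphs usually describe processes in spatial
networks, the edges being coupled by continuity and Kirchhoff conditions
\cite{BK}. Buterin \cite{B1} introduced equations on graphs with a global delay,
in which a delayed argument may leave an edge and enter the preceding one. This
makes it possible to treat the edges as periods of time and the internal vertices
as moments at which a process splits into scenarios.

The problem of bringing a system with aftereffect to rest with the least energy
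goes back to Krasovskii \cite{Kr}. Neutral systems with constant delays on an
interval were studied by Skubachevskii \cite{Sk} and by Adkhamova and
Skubachevskii \cite{AS}. Buterin \cite{B2,B3} solved the problem for a constant
delay on temporal trees. He showed that the optimal trajectory obeys
Kirchhoff-type conditions, and he interpreted the weights in the energy as
probabilities of the scenarios.

A delay proportional to time leads to the pantograph equation \cite{KM,OT} and
its neutral version \cite{Is}. The corresponding control system is
\begin{equation}\label{1.1}
y'(t)+ay'(t/q)+by(t)+cy(t/q)=u(t),\qquad y(0)=y_0,\qquad q>1.
\end{equation}
Rossovskii \cite{R2} proved that the damping problem for \eqref{1.1} on an
interval is uniquely solvable when $|a|\ne q^{-1/2}$. Lednov treated the retarded
case $a=0$ on a star \cite{L1} and on a tree \cite{L2}; the neutral case on a tree
is left open in \cite{L2}. The closest result to ours concerns a star with root
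edge $e_1$ and outgoing edges $e_2,\dots,e_m$, where $e_j$ carries an equation of
the form \eqref{1.1} with coefficients $a_j,b_j,c_j$ (see Example~\ref{ex:star}).

\begin{theorem}[Lednov \cite{L3}]\label{th:L}
If $|a_1|\ne q^{-1/2}$ and $|a_2|+\dots+|a_m|>0$, then the boundary value problem
for the optimal trajectory on the star has exactly one generalized solution $y$,
and $\|y\|_{W_2^1}\le C|y_0|$.
\end{theorem}

The proofs in \cite{R2,L1,L2,L3} rest on coercivity of the energy functional.
Coercivity of equations with contracted arguments, including incommensurable
contractions, was studied by means of symbols in \cite{R1,R3}.

In this paper we allow an arbitrary finite tree and arbitrary contraction factors
$1<q_1<\dots<q_N$. The condition $|a_2|+\dots+|a_m|>0$ is replaced by its analogue
(H) from Section~\ref{s2}, which is assumed throughout. If
$y'(t)+\sum_k a_{1k}y'(t/q_k)$ is the principal part of the equation on the root
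edge, we put
\begin{equation}\label{1.2}
A(\tau)=1+\sum_{k=1}^N a_{1k}\,q_k^{1/2+i\tau},\qquad
\cI=\int_{\R}\frac{d\tau}{(1+\tau^2)\,|A(\tau)|^2}\in(0,\infty].
\end{equation}
The functional turns out to be coercive exactly when $\inf|A|>0$. For one delay
this excludes only two values of the coefficient. If $N\ge2$ and the numbers
$\ln q_k$ are rationally independent, it excludes a whole open set $\Omega$ of
coefficients.

Our main result, Theorem~\ref{th:main}, shows that solvability is governed by
$\cI$ and not by coercivity. If $\cI<\infty$, then for all weights and lower-order
coefficients there is a unique solution, and
$\|y\|_{W_2^1}\le C\sqrt{\cI}\,|y_0|$ uniformly for bounded $a_{1k}$. The order
$\sqrt{\cI}$ is attained. If $\cI=\infty$ and $y_0\ne0$, then for almost all weights
and lower-order coefficients there is no solution. For $N=1$ we recover
Theorem~\ref{th:L}, together with the sharp growth rate of its constant as
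$|a_1|\to q^{-1/2}$.

By Theorem~\ref{th:metric}, $\cI$ is finite for almost all
$(a_{11},\dots,a_{1N})$, whatever the $q_k$ are. In particular, the problem is
solvable almost everywhere in $\Omega$, although $\cI=\infty$ on a dense $G_\delta$
subset of $\Omega$. Example~\ref{ex:dioph} shows how the existence of an optimal
trajectory can depend on Diophantine properties of $\ln q_2/\ln q_1$.

The proof uses Tikhonov regularization and the factorization
$|A|^2+\eps=|W|^2$, as in Szeg\H{o}'s extremal problem and its version for several
frequencies by Helson and Lowdenslager \cite{HL}. The main difficulty is that the
change of the leading coefficients at the vertices is a noncompact perturbation,
and jumps of $y'$ may spread from the vertices over a dense set. We overcome it
by a pointwise estimate of Fourier transforms that is uniform in $\eps$. This
estimate combines transference in the manner of de Leeuw \cite{dL}, an
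interpolation argument in the spirit of Shneiberg \cite{Sh} and Barnes \cite{Ba},
and the Tur\'an--Nazarov inequality \cite{Na}.

Section~\ref{s2} states the variational problem, and Section~\ref{s3} reduces it
to a boundary value problem along the lines of \cite{B2,L3}. Sections~\ref{s4}
and~\ref{s5} contain the estimates. The solvability theorems are proved in
Section~\ref{s6}.

\section{Statement of the variational problem on a tree}\label{s2}

Let $\Gamma$ be a rooted tree with edges $e_1,\dots,e_m$, $m\ge1$, where $e_1$ is
the only edge at the root. Let $V_j$ be the set of indices of the edges that
start at the end of $e_j$. The edge $e_j$ is called \emph{terminal} if
$V_j=\varnothing$. We write $\nu\preceq j$ if $e_\nu$ lies on the path from the
root to the end of $e_j$.

All edges are parametrized by the time elapsed since the root. Thus $e_j$ is
identified with a segment $[s_j,t_j]$, $s_j<t_j$, where $s_1=0$ and $s_\nu=t_j$ for
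$\nu\in V_j$. A function on $\Gamma$ is a tuple $y=[y_1,\dots,y_m]$, and
$W_2^1(\Gamma)=\bigoplus_j W_2^1[s_j,t_j]$. The \emph{history} $y^{[j]}$ is the
function on $[0,t_j]$ equal to $y_\nu$ on $(s_\nu,t_\nu)$ for all $\nu\preceq j$.

Fix $N\ge1$ and numbers $1=q_0<q_1<\dots<q_N=:q$. Consider the control system
\begin{equation}\label{2.1}
\ell_jy(t):=\sum_{k=0}^N\Big(a_{jk}\,(y^{[j]})'(t/q_k)+b_{jk}\,y^{[j]}(t/q_k)\Big)
=u_j(t),\qquad s_j<t<t_j,\quad j=1,\dots,m,
\end{equation}
with real coefficients and $a_{j0}=1$, under the conditions
\begin{equation}\label{2.2}
y_1(0)=y_0\in\R,
\end{equation}
\begin{equation}\label{2.3}
y_\nu(t_j)=y_j(t_j),\qquad \nu\in V_j,\quad j=1,\dots,m.
\end{equation}
Put $l_j=t_j/q$ for terminal edges and $l_j=t_j$ for the other edges. As in
\cite{L3}, we assume that $l_j>s_j$. The system is damped if
\begin{equation}\label{2.4}
y_j(t)=0,\qquad l_j\le t\le t_j,\quad e_j\text{ terminal}.
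\end{equation}
Indeed, with the zero control it then stays at rest for $t>t_j$ in every
scenario. Given weights $\alpha_j>0$, we consider the variational problem
\begin{equation}\label{2.5}
\cJ(y)=\sum_{j=1}^m\alpha_j\int_{s_j}^{t_j}|\ell_jy(t)|^2\,dt\to\min
\end{equation}
on the set of $y\in W_2^1(\Gamma)$ satisfying \eqref{2.2}--\eqref{2.4}. Without
loss of generality $\alpha_1=1$. We collect the remaining weights and the
lower-order coefficients in the parameter
\[
\mu=\big(\alpha_2,\dots,\alpha_m,(b_{jk})\big)\in
\cP:=(0,\infty)^{m-1}\times\R^{m(N+1)}.
\]
Our standing assumption is the following.
\begin{itemize}
\item[(H)] There is a terminal edge $e_{j_*}$ such that $a_{\nu N}\ne0$ for all
$\nu\preceq j_*$, $\nu\ne1$.
\end{itemize}
It puts no restriction on the coefficients on the root edge.

\begin{example}\label{ex:star}
For $m=1$ condition (H) is void, and for $m=N=1$ we get the problem of \cite{R2}
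for equation \eqref{1.1}. Now let $N=1$, $V_1=\{2,\dots,m\}$, $t_1=T_1$, and
$t_j=T_1+T_j$ for $j\ge2$. Write $a_j=a_{j1}$, $b_j=b_{j0}$, $c_j=b_{j1}$. After a
shift of time by $T_1$ on the outgoing edges we get the problem of \cite{L3}. The
inequality $l_j>s_j$ becomes $T_j>(q-1)T_1$, and (H) becomes
$|a_2|+\dots+|a_m|>0$.
\end{example}

\section{Reduction to a boundary value problem}\label{s3}

Let $\cY$ be the subspace of $W_2^1(\Gamma)$ defined by \eqref{2.3} and
\eqref{2.4}, and let $\cW=\{w\in\cY:w_1(0)=0\}$. Put
\[
B(y,w)=\sum_{j=1}^m\alpha_j\int_{s_j}^{t_j}\ell_jy(t)\,\ell_jw(t)\,dt .
\]

\begin{lemma}\label{l:var}
A function $y\in\cY$ with $y_1(0)=y_0$ solves problem \eqref{2.2}--\eqref{2.5} if
and only if $B(y,w)=0$ for all $w\in\cW$.
\end{lemma}

\begin{proof}
The competing functions form the set $y+\cW$, and
$\cJ(y+sw)=\cJ(y)+2sB(y,w)+s^2\cJ(w)$ for all $s\in\R$.
\end{proof}

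Extend each $\ell_\nu y$ by zero outside $(s_\nu,t_\nu)$. For $s_j<t<l_j$ put
\begin{equation}\label{3.1}
\widehat\ell_jy(t)=\sum_{\nu\succeq j}\sum_{k=0}^N\alpha_\nu q_ka_{\nu k}\,\ell_\nu y(q_kt),
\qquad
\widetilde\ell_jy(t)=\sum_{\nu\succeq j}\sum_{k=0}^N\alpha_\nu q_kb_{\nu k}\,\ell_\nu y(q_kt).
\end{equation}
Substitute $t\mapsto q_kt$ in the terms of $B(y,w)$ that contain $w$ at the point
$t/q_k$, and split each history into edges. This gives
\begin{equation}\label{3.2}
B(y,w)=\sum_{j=1}^m\int_{s_j}^{l_j}\big(\widehat\ell_jy\cdot w_j'+\widetilde\ell_jy\cdot w_j\big)\,dt,
\qquad y,w\in\cY .
\end{equation}
Let $\cB$ denote the boundary value problem for the equations
\begin{equation}\label{3.3}
-(\widehat\ell_jy)'(t)+\widetilde\ell_jy(t)=0,\qquad s_j<t<l_j,\quad j=1,\dots,m,
\end{equation}
with conditions \eqref{2.2}--\eqref{2.4} and the Kirchhoff-type conditions
\begin{equation}\label{3.4}
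\widehat\ell_jy(t_j)=\sum_{\nu\in V_j}\widehat\ell_\nu y(t_j),\qquad V_j\ne\varnothing .
\end{equation}

\begin{definition}
A \emph{generalized solution} of $\cB$ is a function $y\in W_2^1(\Gamma)$ such that
$\widehat\ell_jy\in W_2^1[s_j,l_j]$ for all $j$ and
\eqref{2.2}--\eqref{2.4}, \eqref{3.3}, \eqref{3.4} hold.
\end{definition}

For the star of Example~\ref{ex:star} this is the definition used in \cite{L3}.

\begin{lemma}\label{l:parts}
Let $\rho_j,\varkappa_j\in L_2(s_j,l_j)$. The sum
$\sum_j\int_{s_j}^{l_j}(\rho_jw_j'+\varkappa_jw_j)\,dt$ vanishes for all $w\in\cW$
if and only if $\rho_j\in W_2^1[s_j,l_j]$ and $\rho_j'=\varkappa_j$ for all $j$,
and $\rho_j(t_j)=\sum_{\nu\in V_j}\rho_\nu(t_j)$ whenever $V_j\ne\varnothing$. In
this case the sum equals $-\rho_1(0)w_1(0)$ for every $w\in\cY$.
\end{lemma}

\begin{proof}
The sum vanishes for all $w$ supported inside one of the intervals $(s_j,l_j)$ if
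and only if $\rho_j\in W_2^1[s_j,l_j]$ and $\rho_j'=\varkappa_j$ for all $j$. If so,
integration by parts shows that for $w\in\cY$ the sum equals
\[
-\rho_1(0)w_1(0)+\sum_{j:\,V_j\ne\varnothing}w_j(t_j)
\Big(\rho_j(t_j)-\sum_{\nu\in V_j}\rho_\nu(t_j)\Big).
\]
The values of $w\in\cW$ at the internal vertices are arbitrary.
\end{proof}

Lemmas~\ref{l:var} and~\ref{l:parts} and identity \eqref{3.2} give the following
theorem.

\begin{theorem}\label{th:equiv}
The solutions of the variational problem \eqref{2.2}--\eqref{2.5} are precisely
the generalized solutions of $\cB$.
\end{theorem}

\section{Operators with incommensurable shifts}\label{s4}

From now on $\eps$ runs over the set $\{1,2^{-1},2^{-2},\dots\}$, and $R$ is a fixed
number with $|a_{1k}|\le R$ for all $k$. Positive constants $c,C,\dots$ never
depend on $\eps$, $\tau$ or $y_0$. They may depend on the data of the problem, but
they depend on $a_{11},\dots,a_{1N}$ only through $R$. The symbol $\|\cdot\|$
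denotes an $L_2$ norm.

For $\phi$ in the complex space $L_2(\R)$ put
$\widehat\phi(\tau)=\int\phi(x)e^{-i\tau x}dx$ and $U_h\phi=\phi(\cdot-h)$. Let $G$ be
the subgroup of $\R$ generated by the numbers $h_k=\ln q_k$, and let
$\omega=(\omega_1,\dots,\omega_d)$ be a basis of $G$ over $\mathbb Z$. For
$h=n\cdot\omega\in G$, $n\in\mathbb Z^d$, put
\[
\langle h\rangle=1+|n_1|+\dots+|n_d|,\qquad
\chi_h(\theta)=e^{-in\cdot\theta},\quad\theta\in\T^d=(\R/2\pi\mathbb Z)^d .
\]
Then $\chi_h(\omega\tau)=e^{-ih\tau}$. The torus carries the normalized measure.

Let $BV$ be the algebra of right-continuous functions of bounded variation on
$\R$, with the norm $\sup|\beta|+\Var\beta$. We identify its elements with
multiplication operators. The series
\[
T=\sum_{h\in G}U_h\beta_h,\qquad
\|T\|_\Al:=\sum_{h\in G}\langle h\rangle\|\beta_h\|_{BV}<\infty,
\]
form a Banach algebra $\Al$. It acts on $L_2(\R)$ and $L_1(\R)$, and
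$\|T^*\|_\Al=\|T\|_\Al$. We call $T$ a \emph{convolution} if all $\beta_h$ are
constant. The \emph{symbol} of $T$ is
$\sigma_T(x,\theta)=\sum_h\beta_h(x)\chi_h(\theta)$. Clearly,
\begin{equation}\label{4.1}
\widehat{T\phi}(\tau)=\int_\R\sigma_T(x,\omega\tau)\,\phi(x)e^{-i\tau x}\,dx,
\qquad\phi\in L_1(\R).
\end{equation}
For $1<p<\infty$ put
\[
[T]_p=\sup\big\{\|\widehat{T\phi}\|_{L_p}:\ \phi\in L_2(\R),\
\|\widehat\phi\|_{L_p}\le1\big\}.
\]
Then $[T]_2$ is the operator norm in $L_2(\R)$, and $[T^*]_p=[T]_{p/(p-1)}$. By the
M.~Riesz theorem on the Hilbert transform, $[\one_{[s,\infty)}]_p\le C_p$ for all
$s$. Since $\beta=\beta(-\infty)+\int\one_{[s,\infty)}\,d\beta(s)$ and $[U_h]_p=1$, we
obtain
\begin{equation}\label{4.2}
[T]_p\le C_p\|T\|_\Al .
\end{equation}
We use the same notation for matrices over $\Al$.

\begin{lemma}\label{l:symbol}
If $T\in\Al$ and $1<p<\infty$, then $\|\sigma_T(x,\cdot)\|_{L_p(\T^d)}\le[T]_p$ for
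all $x$. Moreover,
\begin{equation}\label{4.3}
\sup_{x,h}|\beta_h(x)|\le[T]_2,\qquad
\sup|\sigma_T|^{p+d}\le C_p\,[T]_p^p\,\|T\|_\Al^d .
\end{equation}
In particular, the operator $T$ determines its coefficients $\beta_h$.
\end{lemma}

\begin{proof}
Fix $x$, and put $\phi_\eta=\one_{[x,x+\eta)}$ for $\eta>0$. Then
$T\phi_\eta=\sum_h\beta_h(x)U_h\phi_\eta+T_{(\eta)}\phi_\eta$, where
$T_{(\eta)}=\sum_hU_h(\beta_h-\beta_h(x))\phi_\eta$. By right continuity and
dominated convergence, $\|T_{(\eta)}\|_\Al\to0$ as $\eta\to0$. Since
$|\widehat{\phi_\eta}(\tau)|=\eta|\widehat{\phi_1}(\eta\tau)|$, inequality
\eqref{4.2} gives
\[
\Big(\int_\R|\sigma_T(x,\omega s/\eta)|^p\,k(s)\,ds\Big)^{1/p}\le[T]_p+o(1),
\qquad k=|\widehat{\phi_1}|^p/\|\widehat{\phi_1}\|_{L_p}^p .
\]
For every continuous function $\psi$ on $\T^d$ we have
$\int\psi(\omega s/\eta)k(s)\,ds\to\int_{\T^d}\psi$. Indeed, for $\psi=\chi_h$ this is
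the Riemann--Lebesgue lemma, and the general case follows by uniform
approximation. This proves the first assertion. For $p=2$ it gives the first
inequality in \eqref{4.3}.

The function $\sigma_T(x,\cdot)$ and its Lipschitz constant are bounded by
$\|T\|_\Al$. If $M$ is the maximum of its modulus, then the modulus is at least
$M/2$ on a ball of radius $M/(2\|T\|_\Al)\le1/2$. Hence
$[T]_p^p\ge c_pM^p(M/\|T\|_\Al)^d$.
\end{proof}

\begin{lemma}\label{l:band}
Let $T$ be a square matrix with entries of the form $\sum_{h\in G_0}U_h\beta_h$,
where $G_0\subset G$ is a fixed finite set and the $\beta_h$ are step functions
with jumps in a fixed finite set $X$. Suppose that $[T]_2\le C$ and
$\Re(T\phi,\phi)\ge c\eps\|\phi\|^2$ for all $\phi$. Then $T^{-1}$ is a matrix over
$\Al$, and $\|T^{-1}\|_\Al\le C\eps^{-4d-4}$.
\end{lemma}

\begin{proof}
For a sufficiently small constant $\kappa>0$ the operator $Y=I-\kappa\eps T$
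satisfies $[Y]_2\le1-c\eps^2$, and $T^{-1}=\kappa\eps\sum_{n\ge0}Y^n$. The entries of
$Y^n$ contain only shifts from a set $\{h:\langle h\rangle\le C(1+n)\}$, which has
$O((1+n)^d)$ elements. Their coefficients are step functions whose jumps lie in
the sum of this set and $X$. By \eqref{4.3}, these coefficients are bounded by
$(1-c\eps^2)^n$. Hence $\|Y^n\|_\Al\le C(1+n)^{2d+1}(1-c\eps^2)^n$, and it remains to
sum over $n$.
\end{proof}

\begin{definition}
A family $T_\eps$ of elements of $\Al$, or of matrices over $\Al$, is \emph{tame} if
there are $K,\gamma>0$ such that
\[
\|T_\eps\|_\Al\le C\eps^{-K},\qquad
[T_\eps-T_{\eps/2}]_p\le C_p\,\eps^\gamma\quad\text{for every }p\in(1,\infty).
\]
If the family depends on further parameters, then $K,\gamma,C,C_p$ are required to
be independent of them.
\end{definition}

It is essential that $\gamma$ does not depend on $p$. Summing a geometric series,
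we get $[T_\eps]_p\le C_p$ and $[T_\eps-T_{\eps'}]_p\le C_p\eps^\gamma$ for
$\eps'\le\eps$. Consequently, sums, products and adjoints of tame families are tame.

\begin{lemma}\label{l:tame}
Let $T_\eps$ be a tame family.

{\rm(a)} We have $\sup|\sigma_{T_\eps}-\sigma_{T_{\eps/2}}|\le C\eps^{\gamma/2}$ and
$\sup|\sigma_{T_\eps}|\le C$. For $\phi\in L_1\cap L_2$,
\begin{equation}\label{4.4}
\|\widehat{T_\eps\phi}\|_{L_\infty}\le C\|\phi\|_{L_1},\qquad
\|T_\eps\phi\|_{L_\infty}\le C\|\widehat\phi\|_{L_1}.
\end{equation}

{\rm(b)} Suppose that each $T_\eps$ is invertible over $\Al$, with
$\|T_\eps^{-1}\|_\Al\le C\eps^{-K_1}$ and $[T_\eps^{-1}]_2\le C$. Then the family
$T_\eps^{-1}$ is tame.
\end{lemma}

\begin{proof}
(a) By \eqref{4.3},
$\sup|\sigma_{T_\eps}-\sigma_{T_{\eps/2}}|\le C_p\eps^{(\gamma p-Kd)/(p+d)}$. The
exponent exceeds $\gamma/2$ for large $p$. Summation gives the bound for
$\sigma_{T_\eps}$, and \eqref{4.1} gives the first inequality in \eqref{4.4}. The
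second one follows by duality from the first one for $T_\eps^*$.

(b) Let $\Sigma$ be the set of all $1/p\in(0,1)$ for which $[T_\eps^{-1}]_p$ is
uniformly bounded. Then $1/2\in\Sigma$. Fix $\vartheta\in(0,1)$ with
$K_1\vartheta<\gamma$. Let
\[
\frac1p=\frac{1-\vartheta}{p_0}+\frac{\vartheta}{p_1},\qquad
\frac1{p_0}\in\Sigma,\quad 1<p_1<\infty .
\]
By \eqref{4.2} and the Riesz--Thorin theorem,
$[T_\eps^{-1}]_p\le C\eps^{-K_1\vartheta}$. Hence there is $\eps_1$ such that
$[T_{\eps_1}^{-1}]_p\,[T_{\eps_1}-T_\eps]_p\le1/2$ for all $\eps\le\eps_1$. The identity
\[
T_\eps^{-1}=T_{\eps_1}^{-1}+T_{\eps_1}^{-1}(T_{\eps_1}-T_\eps)T_\eps^{-1}
\]
then gives $[T_\eps^{-1}]_p\le2[T_{\eps_1}^{-1}]_p$ for $\eps\le\eps_1$. Thus
$1/p\in\Sigma$, that is, $(1-\vartheta)\Sigma+\vartheta\,(0,1)\subset\Sigma$.
Iterating this inclusion, we see that $\Sigma$ contains all $s$ with
$|s-\frac12|<\frac12(1-(1-\vartheta)^n)$, $n\ge1$. So $\Sigma=(0,1)$. Finally,
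\[
[T_\eps^{-1}-T_{\eps/2}^{-1}]_p\le
[T_\eps^{-1}]_p\,[T_{\eps/2}-T_\eps]_p\,[T_{\eps/2}^{-1}]_p\le C_p\eps^\gamma .
\qedhere
\]
\end{proof}

Call a family \emph{regular} if it is built from tame families of convolutions
and from fixed functions in $BV$ by a fixed finite number of the following
operations: addition, multiplication, forming matrices, taking entries, and
inversion under the hypotheses of Lemma~\ref{l:tame}(b). Regular families are
tame.

Call a family of functions \emph{admissible} if its members have the form
$\sum_r\one_{J_r}\phi_r$, where $\{J_r\}$ is a fixed finite collection of intervals
and $\|\phi_r\|_{W_1^1(\R)}+\|\phi_r\|_{W_2^1(\R)}\le C$. For vector functions this
is understood componentwise.

\begin{lemma}\label{l:decay}
If $T_\eps$ is regular and $\psi$ runs over an admissible family, then
\[
|\widehat{T_\eps\psi}(\tau)|\le\frac{C}{1+|\tau|},\qquad\tau\in\R .
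\]
\end{lemma}

\begin{proof}
The indicators can be absorbed into $T=T_\eps$. So we may assume that $T$ is scalar
and that $\psi$ is bounded in $W_1^1(\R)\cap W_2^1(\R)$. Then
$\|\widehat\psi\|_{L_1}\le C$. For $\eta>0$ put $T^\eta=U_\eta TU_{-\eta}$. We claim that
\begin{equation}\label{4.5}
T-T^\eta=\sum_rT_r'\,(\beta_r-\beta_r^\eta)\,(T_r'')^\eta ,
\end{equation}
where the sum is finite, the $\beta_r$ are fixed functions in $BV$, and
$T_r',T_r''$ are tame families independent of $\eta$. For a convolution the
left-hand side is zero, and for a function in $BV$ the claim is trivial. The form
\eqref{4.5}, understood entrywise for matrices, is preserved by all the allowed
operations, because
\[
TS-(TS)^\eta=T(S-S^\eta)+(T-T^\eta)S^\eta,\qquad
T^{-1}-(T^{-1})^\eta=-T^{-1}(T-T^\eta)(T^{-1})^\eta .
\]
This proves the claim. It follows that
\[
(I-U_\eta)T\psi=T(I-U_\eta)\psi+\sum_rT_r'\,(\beta_r-\beta_r^\eta)\,U_\eta T_r''\psi .
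\]
Here $\|(I-U_\eta)\psi\|_{L_1}\le C\eta$ and
$\|\beta_r-\beta_r^\eta\|_{L_1}\le\eta\Var\beta_r$. By the second inequality in
\eqref{4.4}, $\|T_r''\psi\|_{L_\infty}\le C$. The first inequality in \eqref{4.4} now
gives $|1-e^{-i\eta\tau}|\,|\widehat{T\psi}(\tau)|\le C\eta$. Letting $\eta\to0$, we
get $|\tau\widehat{T\psi}(\tau)|\le C$. Also $|\widehat{T\psi}|\le C$ by \eqref{4.4}.
\end{proof}

We now factorize the regularized symbol. Let $A$ also denote the convolution
$\sum_{k=0}^Na_{1k}q_k^{1/2}U_{-h_k}$, so that
$\widehat{A\phi}(\tau)=A(\tau)\widehat\phi(\tau)$. The function
$\ln(|\sigma_A|^2+\eps)$ on $\T^d$ is smooth, real and even, and each of its $C^n$
norms is bounded by a power of $1/\eps$. Therefore
\begin{equation}\label{4.6}
\ln(|\sigma_A|^2+\eps)=\sum_{h\in G}\lambda_h\chi_h,\qquad
\lambda_h=\lambda_{-h}\in\R,\qquad
\sum_h\langle h\rangle^n|\lambda_h|\le C_n\eps^{-K_n}\quad(n\ge0).
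\end{equation}
For $\Re\zeta\ge0$ put
\[
W_\eps(\zeta)=\exp\Big(\frac{\lambda_0}2+\sum_{h>0}\lambda_he^{-h\zeta}\Big).
\]
Then $|W_\eps(i\tau)|^2=|A(\tau)|^2+\eps$. For $s>0$ we have the Poisson formula
\begin{equation}\label{4.7}
\ln|W_\eps(s+i\tau)|^2=\sum_h\lambda_he^{-s|h|-ih\tau}
=\frac1\pi\int_\R\frac{s\,\ln(|A(\xi)|^2+\eps)}{s^2+(\tau-\xi)^2}\,d\xi .
\end{equation}
Expanding the exponential, we get
$W_\eps(\zeta)^{\pm1}=\sum_{h\ge0}w_h^\pm e^{-h\zeta}$, where the $w_h^\pm$ are real
and $\sum\langle h\rangle|w_h^\pm|<\infty$. Omitting the index $\eps$, define
\[
W^{\pm1}=\sum_{h\ge0}w_h^\pm U_h,\qquad
\Phi=\sum_{h\ge0}w_h^-e^{-h/4}U_h,\qquad
P=\one_{[0,\infty)},\qquad E=e^{-x/4}\one_{[0,\infty)} .
\]
For $h\ge0$ we have $U_hP=PU_hP$ and $EU_hP=e^{-h/4}U_hE$. Hence
\begin{equation}\label{4.8}
W^*W=A^*A+\eps,\qquad W^{\pm1}P=PW^{\pm1}P,\qquad EW^{-1}P=\Phi E .
\end{equation}

\begin{lemma}\label{l:Phi}
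The family $\Phi$ is tame.
\end{lemma}

\begin{proof}
We use the Tur\'an--Nazarov inequality \cite{Na}. Let $\psi$ be a linear
combination of $N+1$ exponentials $e^{ih\tau}$ with real $h$, let $J$ be an
interval, and let $Z\subset J$ have positive measure. The inequality states that
$\sup_J|\psi|\le(C_0|J|/|Z|)^N\sup_Z|\psi|$, where $C_0$ is an absolute constant.

Every translate of $A(\tau)$ has constant term $1$, and the functions
$e^{ih_k\tau}$ are linearly independent on $[0,1]$. Hence $\sup_J|A|\ge c$ for every
interval $J$ of length $1$. For such $J$ the set $\{\tau\in J:|A(\tau)|\le\eta\}$
therefore has measure at most $C\eta^{1/N}$. It follows that
$\int_J|A|^{-2\gamma}d\tau\le C$ with $\gamma=1/(4N)$. Furthermore,
\[
0\le\ln(|A|^2+\eps)-\ln(|A|^2+\eps/2)\le\ln(1+\eps|A|^{-2})
\le\gamma^{-1}\eps^\gamma|A|^{-2\gamma}.
\]
So, when $\eps$ is halved, the function \eqref{4.7} with $s=1/4$ changes by at most
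$C\eps^\gamma$, uniformly in $\tau$. This function is the Fourier multiplier of the
convolution $\Lambda=\sum_h\lambda_he^{-|h|/4}U_h$. Together with \eqref{4.6}, this
shows that $\Lambda$ is tame. By \eqref{4.3}, so is the scalar family $\lambda_0$.

The symbol of the tame family $P\Lambda-\lambda_0/2$ at $x=0$ is
\[
L_\eps=\frac{\lambda_0}2+\sum_{h>0}\lambda_he^{-h/4}\chi_h .
\]
By Lemma~\ref{l:tame}(a), $|L_\eps|\le C$ and
$|L_\eps-L_{\eps/2}|\le C\eps^{\gamma/2}$. The symbol of the convolution
$\Phi=\Phi_\eps$ is $\exp(-L_\eps)$. Hence
$[\Phi_\eps-\Phi_{\eps/2}]_p\le C\eps^{\gamma/2}$ for all $p$. Finally,
$\|\Phi_\eps\|_\Al\le C\|\exp(-L_\eps)\|_{C^{d+2}(\T^d)}$. This is bounded by a power of
$1/\eps$, in view of \eqref{4.6} and the inequality $|L_\eps|\le C$.
\end{proof}

\section{Estimates for the regularized problem}\label{s5}

A dilation of time multiplies all $b_{jk}$ by one positive number and $\cJ$ by
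another. It does not change $a_{jk}$ or $q_k$. So we may assume that $t_1=q$. Let
$y^\circ\in\cY$ be given by $y_1^\circ(t)=\max\{1-t,0\}$ and $y_j^\circ=0$ for $j\ge2$.
Write $\ell_j=\ell_j^0+\ell_j^1$, where $\ell_j^0$ consists of the terms of
\eqref{2.1} that contain derivatives.

The map $(\cV\phi)(x)=e^{-x/2}\phi(e^{-x})$ is unitary from $L_2(0,\infty)$ onto
$L_2(\R)$. It takes $\phi(t/q_k)$ to $q_k^{1/2}U_{-h_k}\cV\phi$. Let
$\Delta_j=(\max\{1,s_j\},l_j)$. With $y\in\cY$ we associate the pair
\begin{equation}\label{5.1}
f=\cV(y_1'\one_{(0,1)}),\qquad v=\big[\cV(y_j'\one_{\Delta_j})\big]_{j=1}^m .
\end{equation}
It belongs to $\mathcal H=PL_2(\R)\oplus\Pi L_2(\R)^m$, where $\Pi$ is the diagonal
matrix of the indicators of the bounded intervals $-\ln\Delta_j$.

The values of $y_1'$ on $(0,1)$ enter \eqref{2.1} only for $t<q=t_1$. Therefore
\begin{equation}\label{5.2}
\cV\ell_1^0y=Af+S_1v,\qquad \big[\cV\ell_j^0y\big]_{j=2}^m=S_2v .
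\end{equation}
Here $S_1=S_1\Pi$ and $S_2=S_2\Pi$ are matrices over $\Al$. Their entries are linear
combinations, with coefficients $a_{jk}q_k^{1/2}$, of the shifts $U_{-h_k}$
multiplied by indicators of fixed bounded intervals. The expressions $\ell_j^0y$
and formulas \eqref{5.1}, \eqref{5.2} make sense for arbitrary functions
$y_j'\in L_2(s_j,l_j)$ extended by zero, that is, for all $(f,v)\in\mathcal H$. If
$m=1$, then $\Pi=0$ and all terms with $v$ are absent.

The next two lemmas adapt the method of steps and the compactness argument of
\cite{L3}. A weighted norm takes the place of the norm of $W_2^1$.

\begin{lemma}\label{l:steps}
We have $\|S_2v\|\ge c\|v\|$ for all $v\in\Pi L_2(\R)^m$.
\end{lemma}

\begin{proof}
Let $m\ge2$. For a terminal edge $e_j$ put $z=(y^{[j]})'$. Let $u$ be the function
on $(q,t_j)$ equal to $\ell_\nu^0y$ on $(s_\nu,t_\nu)$ for $\nu\preceq j$, $\nu\ne1$.
Then $\|u\|\le\|S_2v\|$.

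First take $j=j_*$. By (H), we can solve for the most delayed term:
\[
|z(t)|\le C\Big(|u(qt)|+\sum_{k<N}|z(qt/q_k)|\Big),\qquad1<t<l_j .
\]
Also $z=0$ on $(l_j,t_j)$. With $\kappa=q/q_{N-1}>1$ we obtain
$\|z\|_{L_2(\xi,t_j)}\le C(\|u\|+\|z\|_{L_2(\kappa\xi,t_j)})$ for $1\le\xi<l_j$.
Finitely many steps give $\|z\|_{L_2(1,t_j)}\le C\|u\|$. In particular,
$\|y_1'\|_{L_2(1,q)}\le C\|S_2v\|$.

For any terminal edge, solving for the term with $k=0$ gives
\[
\|z\|_{L_2(1,\xi)}\le C\big(\|u\|+\|z\|_{L_2(1,\max\{q,\xi/q_1\})}\big),
\qquad q<\xi\le t_j .
\]
Finitely many steps give $\|z\|_{L_2(1,t_j)}\le C\|S_2v\|$. Every edge precedes a
terminal one, so the lemma follows.
\end{proof}

Put $\|y\|_*^2=\sum_j\int_{s_j}^{t_j}t^{1/2}|y_j'(t)|^2dt$.

\begin{lemma}\label{l:energy}
For all $y\in\cY$,
\begin{equation}\label{5.3}
\max_\Gamma|y|^2+\|y\|_*^2+\|Af\|^2+\|v\|^2\le C\cJ(y).
\end{equation}
\end{lemma}

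\begin{proof}
By \eqref{4.8} and Lemma~\ref{l:Phi},
\[
\int_0^1t^{1/2}|y_1'|^2dt=\|Ef\|^2=\|\Phi EWf\|^2\le C(\|Af\|^2+\eps\|f\|^2).
\]
Let $\eps\to0$, and use \eqref{5.2} and Lemma~\ref{l:steps}. This gives
\begin{equation}\label{5.4}
c\|y\|_*^2\le\|Af\|^2+\|v\|^2\le C\sum_j\|\ell_j^0y\|^2
\le C'\big(\cJ(y)+\max|y|^2\big).
\end{equation}
It remains to prove that $\max|y|^2\le C\cJ(y)$.

Suppose this fails. Then there are root coefficients $a_{1k}^{(n)}\to a_{1k}$ and
functions $y^{(n)}\in\cY$ with $\max|y^{(n)}|=1$ whose energies, computed with these
coefficients, tend to zero. By \eqref{5.4}, the norms $\|y^{(n)}\|_*$ are bounded.
The Cauchy--Schwarz inequality gives
$|y_j^{(n)}(t)-y_j^{(n)}(t')|\le C|t-t'|^{1/4}$. Hence a subsequence converges
uniformly, and weakly in $W_2^1$ outside every neighbourhood of the root. Its limit
$y$ satisfies \eqref{2.3}, \eqref{2.4}, $\max|y|=1$, and $\ell_jy=0$ almost
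everywhere for all $j$.

Put $z=y^{[j_*]}$. Let $\xi\le l_{j_*}$ be the least nonnegative number such that
$z=0$ on $[\xi,t_{j_*}]$, and suppose that $\xi>0$. If $\xi>1$, put $k=N$. If
$\xi\le1$, let $k$ be the largest index with $(a_{1k},b_{1k})\ne(0,0)$. The points
$t$ slightly less than $q_k\xi$ lie on one edge $e_\nu$, $\nu\preceq j_*$, where
$\nu\ne1$ in the first case and $\nu=1$ in the second. At these points all terms of
$\ell_\nu y$ with indices other than $k$ vanish. Hence $a_{\nu k}z'+b_{\nu k}z=0$ in a
left neighbourhood of $\xi$. Since $(a_{\nu k},b_{\nu k})\ne(0,0)$ and $z(\xi)=0$, we
get $z=0$ there. This contradicts the choice of $\xi$. Thus $\xi=0$ and $y_1=0$.

Now suppose that some history $z=y^{[j]}$ vanishes on $[0,\xi]$, where
$q\le\xi<t_j$. In a right neighbourhood of $\xi$ the equation reads
$z'+b_{\nu0}z=0$, so $z$ vanishes there as well. Therefore $y=0$, which contradicts
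$\max|y|=1$.
\end{proof}

The next lemma is the central estimate. It concerns the principal part of the
regularized Euler equation. Complex weights and the parameter $\delta$ will be
needed to prove nonexistence.

\begin{lemma}\label{l:model}
Let $0<\delta\le1$, and let $D$ be a diagonal matrix of order $m-1$ with entries in
a fixed compact subset of the half-plane $\Re\zeta>0$. Let $F$ and $H$ run over
admissible families, and let $(f,v)\in\mathcal H$ satisfy
\begin{equation}\label{5.5}
\begin{aligned}
PA^*(Af+\delta S_1v)+\eps f&=EF,\\
\delta S_1^*(Af+\delta S_1v)+S_2^*DS_2v&=H .
\end{aligned}
\end{equation}
Then $g=Wf$ and $g_0=E\Phi^*F$ belong to $L_1(\R)$, and
\begin{equation}\label{5.6}
|\widehat{g_0}(\tau)|\le\frac{C}{1+|\tau|},\qquad
|\widehat g(\tau)-\widehat{g_0}(\tau)|\le\frac{C\delta}{1+|\tau|},
\end{equation}
where $C$ does not depend on $\delta$ or $D$.
\end{lemma}

\begin{proof}
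Put $Q=e^{x/4}PA^*S_1$, so that $PA^*S_1=EQ$. The coefficients of $S_1$ have
bounded supports. Hence the entries of $Q$ and $Q^*$ are linear combinations, with
bounded coefficients, of shifts multiplied by fixed functions in $BV$. Thus
$S_1,S_2,Q$ and their adjoints are regular.

The first equation in \eqref{5.5} reads $PW^*g=E(F-\delta Qv)$, and $g=Pg$. Apply
$P(W^*)^{-1}$ and use the adjoints of the last two identities in \eqref{4.8}. We
obtain
\begin{equation}\label{5.7}
g=E\Phi^*(F-\delta Qv),\qquad Ef=\Phi Eg=\Phi E^2\Phi^*(F-\delta Qv).
\end{equation}
Since $S_1^*Af=Q^*Ef$, the second equation becomes
\begin{equation}\label{5.8}
Mv=H-\delta Q^*\Phi E^2\Phi^*F,\qquad
M=\delta^2\big(S_1^*S_1-Q^*\Phi E^2\Phi^*Q\big)+S_2^*DS_2+I-\Pi .
\end{equation}
The family $M$ is regular by Lemma~\ref{l:Phi}.

Let $\mathcal T$ be the operator in $L_2(\R)\oplus L_2(\R)^m$ given by the left-hand
sides of \eqref{5.5} on $\mathcal H$ and equal to the identity on
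$\mathcal H^\perp$. By Lemma~\ref{l:steps},
\begin{equation}\label{5.9}
\Re\big(\mathcal T(\phi,\psi),(\phi,\psi)\big)\ge\eps\|\phi\|^2+c\|\psi\|^2
\end{equation}
for all $(\phi,\psi)$. Lemma~\ref{l:band} gives
$\|\mathcal T^{-1}\|_\Al\le C\eps^{-4d-4}$. The upper left block of $\mathcal T$ has
the inverse $W^{-1}P(W^*)^{-1}+I-P$, and by \eqref{4.8} its Schur complement is $M$.
So $M$ is invertible, and $M^{-1}$ is the lower right block of $\mathcal T^{-1}$.
Applying \eqref{5.9} to vectors of the form $\mathcal T^{-1}(0,\psi)$, we get
$[M^{-1}]_2\le C$.

Thus the hypotheses of Lemma~\ref{l:tame}(b) hold, and $M^{-1}$ is regular. By
\eqref{5.7} and \eqref{5.8},
\[
g-g_0=-\delta\,E\Phi^*QM^{-1}\big(H-\delta Q^*\Phi E^2\Phi^*F\big).
\]
Elements of $\Al$ preserve $L_1(\R)$, and Lemma~\ref{l:decay} yields \eqref{5.6}.
\end{proof}

Put $\cJ_\eps(y)=\cJ(y)+\eps\|f\|^2$. By Lemma~\ref{l:energy}, for each $\eps$ the
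norm $\cJ_\eps^{1/2}$ on $\cY$ is equivalent to the norm of $W_2^1(\Gamma)$. Hence
$\cJ_\eps$ has a unique minimizer $y^\eps$ on $y^\circ+\cW$. Let $(f^\eps,v^\eps)$ be
the corresponding pair \eqref{5.1}, and put
\[
g^\eps=Wf^\eps,\qquad
\Psi_{\eps,\tau}(\mu)=(1+i\tau)\,\widehat{g^\eps}(\tau),\qquad\mu\in\cP .
\]
By Plancherel's theorem,
\begin{equation}\label{5.10}
\|f^\eps\|^2=\frac1{2\pi}\int_\R
\frac{|\Psi_{\eps,\tau}(\mu)|^2\,d\tau}{(1+\tau^2)(|A(\tau)|^2+\eps)} .
\end{equation}

\begin{lemma}\label{l:upper}
The functions $\Psi_{\eps,\tau}$ are continuous in $\tau$. They extend
holomorphically in $\mu$ to a connected open complex neighbourhood $\mathcal O$ of
$\cP$, which does not depend on $\eps$ or $\tau$. They are locally bounded in
$\mathcal O$, uniformly in $\eps$ and $\tau$. In particular,
$|\Psi_{\eps,\tau}(\mu)|\le C$ for each fixed $\mu\in\cP$.
\end{lemma}

\begin{proof}
Fix $\mu_0\in\cP$. In this proof $\cJ$ and $\cJ_\eps$ correspond to $\mu_0$, and the
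spaces $\cY$, $\cW$ are complexified. The bilinear form
\[
B_{\mu,\eps}(y,w)=B(y,w)+\eps\int_0^1y_1'w_1'\,dt
\]
is a polynomial in $\mu$, so it is defined for complex $\mu$. By \eqref{5.3}, there
is a complex ball centred at $\mu_0$ on which $\Re\alpha_j\ge c$ and
\[
|B_{\mu,\eps}(y,\bar w)-B_{\mu_0,\eps}(y,\bar w)|
\le\tfrac12\cJ(y)^{1/2}\cJ(w)^{1/2},\qquad y,w\in\cY .
\]
By the Lax--Milgram theorem, for $\mu$ in this ball there is a unique
$y=y^\eps\in y^\circ+\cW$ with $B_{\mu,\eps}(y,w)=0$ for all $w\in\cW$. It depends
holomorphically on $\mu$ as an element of $W_2^1(\Gamma)$, and for real $\mu$ it is
the minimizer defined above. Moreover, $\cJ_\eps(y)\le16\cJ_\eps(y^\circ)\le C$. By
\eqref{5.3}, uniformly on the ball,
\begin{equation}\label{5.11}
\max|y|+\|y\|_*+\sum_j\|\ell_jy\|+\eps\|f^\eps\|\le C .
\end{equation}

Put $\rho_1=\widehat\ell_1y+\eps y_1'\one_{(0,1)}$ and $\rho_j=\widehat\ell_jy$ for
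$j\ge2$. By \eqref{3.2} and Lemma~\ref{l:parts}, $\rho_j'=\widetilde\ell_jy$. Hence
$\|\rho_j\|_{W_2^1[s_j,l_j]}\le C$. Let $\widehat\ell_j^{\,1}y$ be defined by the first
formula in \eqref{3.1} with $\ell_\nu^1$ in place of $\ell_\nu$, and put
$\psi_j=\rho_j-\widehat\ell_j^{\,1}y$. The substitution that led to \eqref{3.2} gives
\[
\sum_j\alpha_j\int_{s_j}^{t_j}\ell_j^0y\,\ell_j^0w\,dt+\eps\int_0^1y_1'w_1'\,dt
=\sum_j\int_{s_j}^{l_j}\psi_jw_j'\,dt
\]
for arbitrary $w_j'\in L_2(s_j,l_j)$. By \eqref{5.2}, this means that
$(f^\eps,v^\eps)$ satisfies \eqref{5.5} with $\delta=1$,
$D=\operatorname{diag}(\alpha_2,\dots,\alpha_m)$ and
\begin{equation}\label{5.12}
F=e^{-x/4}\psi_1(e^{-x})\one_{[0,\infty)},\qquad H_j=\cV(\psi_j\one_{\Delta_j}).
\end{equation}

We check that these families are admissible. On each interval of a fixed finite
partition of $(s_j,l_j)$, the function $\widehat\ell_j^{\,1}y$ is a linear
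combination, with bounded coefficients, of functions $y_\nu(q_kt/q_{k'})$. By
\eqref{5.11}, on each such interval $|\psi_j|\le C$ and
$\int t^{1/2}|\psi_j'|^2dt\le C$. On the corresponding intervals of the $x$-axis we
have $|F|\le Ce^{-x/4}$ and $F'=-F/4-e^{-5x/4}\psi_1'(e^{-x})$. The last term has
$L_1$ norm $\int t^{1/4}|\psi_1'|\,dt\le C$ and squared $L_2$ norm
$\int t^{3/2}|\psi_1'|^2dt\le C$. So each piece of $F$ extends to a function bounded
in $W_1^1(\R)\cap W_2^1(\R)$. The same holds for $H$, whose pieces are bounded in
$W_2^1$ on fixed bounded intervals.

By Lemma~\ref{l:model}, $\widehat{g^\eps}$ is continuous and
$|\Psi_{\eps,\tau}(\mu)|\le C$ on the ball. The averages
$\eta^{-1}\int_\tau^{\tau+\eta}\widehat{g^\eps}(\xi)\,d\xi$ are holomorphic in $\mu$ and
uniformly bounded. Hence their limit $\widehat{g^\eps}(\tau)$ is holomorphic. Finally,
let $\mathcal O$ be the union of the balls over all $\mu_0\in\cP$. It is connected
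because $\cP$ is. The extensions agree on the intersections of the balls because
$y^\eps$ is unique.
\end{proof}

\begin{lemma}\label{l:lower}
There is $\mu_*\in\cP$, with all $b_{jk}=0$, such that
$|\Psi_{\eps,\tau}(\mu_*)|\ge c$ for all $\eps$ and $\tau$. It depends on
$a_{11},\dots,a_{1N}$ only through $R$.
\end{lemma}

\begin{proof}
Take $b_{jk}=0$ and $\alpha_2=\dots=\alpha_m=\delta^{-2}$, where $0<\delta\le1$. The
constants below do not depend on $\delta$. In the notation of the preceding proof,
the functions $\psi_j=\rho_j$ are now constant. The last assertion of
Lemma~\ref{l:parts}, with $w=y^\eps$, gives $-\rho_1=\cJ_\eps(y^\eps)$.

Since $\ell_jy^\circ=0$ for $j\ge2$, we have $\cJ_\eps(y^\eps)\le\cJ_\eps(y^\circ)\le C$.
Since all weights are at least $1$ and $y_1^\eps(0)=1$, Lemma~\ref{l:energy} for the
unit weights gives $\cJ_\eps(y^\eps)\ge c$. Thus $c\le|\rho_1|\le C$.

Let $F$ and $H$ be given by \eqref{5.12}. The pair $(f,v)=(f^\eps,v^\eps/\delta)$
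satisfies \eqref{5.5} with this $\delta$, with $D=I$, and with $\delta H$ in place of
$H$. We have
\[
\|Af+\delta S_1v\|^2+\|S_2v\|^2=\cJ(y^\eps)\le C,
\]
so the second equation in \eqref{5.5} gives $\|\delta H\|\le C$. Each $\delta H_j$ is a
constant multiple of $e^{-x/2}$ on a fixed bounded interval. Hence $F$ and
$\delta H$ are admissible uniformly in $\delta$. Next,
\[
g_0=E\Phi^*F=\rho_1\sum_{h\ge0}w_h^-e^{-h/2}\,e^{-x/2}\one_{[0,\infty)},\qquad
\widehat{g_0}(\tau)=\frac{\rho_1}{W_\eps(1/2)\,(1/2+i\tau)} .
\]
By \eqref{4.7}, $|W_\eps(1/2)|\le C$. Now \eqref{5.6} gives
$|\Psi_{\eps,\tau}|\ge c-C\delta$, and it remains to fix a small $\delta$.
\end{proof}

\section{Unique solvability}\label{s6}

We can now prove the main result. By Theorem~\ref{th:equiv}, it applies equally
to the variational problem \eqref{2.2}--\eqref{2.5}.

\begin{theorem}\label{th:main}
Fix the tree, the factors $q_k$ and the leading coefficients $a_{jk}$ as in
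Section~\ref{s2}, and assume {\rm(H)}. Let $\cI$ be the integral \eqref{1.2}. Then
for every $\mu\in\cP$ the problem $\cB$ has at most one generalized solution, and
the following assertions hold.
\begin{itemize}
\item[\rm(i)] If $\cI<\infty$, then $\cB$ has a generalized solution for all
$\mu\in\cP$ and $y_0\in\R$, and
\begin{equation}\label{6.1}
\|y\|_{W_2^1(\Gamma)}\le C\sqrt{\cI}\,|y_0| .
\end{equation}
\item[\rm(ii)] If $\cI=\infty$ and $y_0\ne0$, then the set of $\mu\in\cP$ for which
$\cB$ has a generalized solution has Lebesgue measure zero.
\item[\rm(iii)] There is $\mu_*\in\cP$, with all $b_{jk}=0$, for which every
generalized solution with $y_0\ne0$ satisfies
$\|y\|_{W_2^1(\Gamma)}\ge c\sqrt{\cI}\,|y_0|$.
\end{itemize}
The constants $c,C>0$ and the point $\mu_*$ do not depend on $y_0$. They depend on
$a_{11},\dots,a_{1N}$ only through an upper bound for $\max_k|a_{1k}|$.
\end{theorem}

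\begin{proof}
By Lemma~\ref{l:var}, the difference $w$ of two solutions satisfies
$\cJ(w)=B(w,w)=0$. Hence $w=0$ by Lemma~\ref{l:energy}. By linearity, we may now
assume that $y_0=1$.

We claim that a solution $y$ exists if and only if $\sup_\eps\|f^\eps\|<\infty$, and
that in this case its component $f$ in \eqref{5.1} satisfies
\begin{equation}\label{6.2}
\|f\|=\sup_\eps\|f^\eps\| .
\end{equation}
If $y$ is a solution, then $\cJ_\eps(y^\eps)\le\cJ_\eps(y)$ and $\cJ(y)\le\cJ(y^\eps)$.
These inequalities give $\|f^\eps\|\le\|f\|$. Conversely, let the supremum be
finite. Since $\cJ(y^\eps)\le\cJ_\eps(y^\circ)\le C$, Lemma~\ref{l:energy} shows that
$y^\eps$ is bounded in $W_2^1(\Gamma)$. Along a sequence $\eps\to0$ it converges weakly
to some $y\in y^\circ+\cW$. For every $z\in y^\circ+\cW$,
\[
\cJ(y)\le\liminf\cJ_\eps(y^\eps)\le\lim\cJ_\eps(z)=\cJ(z).
\]
So $y$ is a solution, and $\|f\|\le\liminf\|f^\eps\|$. The claim is proved.

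(i) By \eqref{5.10} and Lemma~\ref{l:upper}, $\|f^\eps\|^2\le C\cI$. Hence the
solution exists, and $\|f\|^2\le C\cI$. By Lemma~\ref{l:energy},
$\max|y|^2+\|v\|^2\le C\cJ(y^\circ)\le C$. Since $|A|\le C$, we have $\cI\ge c$, and
\eqref{6.1} follows.

(iii) Take $\mu_*$ from Lemma~\ref{l:lower}. By \eqref{6.2}, \eqref{5.10} and
monotone convergence, $\|f\|^2\ge c\,\cI$.

(ii) The set in question is the union of the sets
$Z_n=\{\mu\in\cP:\sup_\eps\|f^\eps\|\le n\}$. They are closed in $\cP$, because
$f^\eps$ depends continuously on $\mu$. Suppose that the union has positive
measure. Then some $Z_n$ contains a compact set $Z$ of positive measure $|Z|$. We
claim that
\[
\kappa:=\inf_{\eps,\tau}\int_Z|\Psi_{\eps,\tau}(\mu)|^2\,d\mu>0 .
\]
Otherwise, by Lemma~\ref{l:upper} and Montel's theorem, some sequence of the
functions $\Psi_{\eps,\tau}$ converges locally uniformly in $\mathcal O$ to a
holomorphic function $\Psi$ that vanishes almost everywhere on $Z$. The
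restriction of $\Psi$ to the connected open set $\cP$ is real-analytic, so it is
identically zero. But $|\Psi(\mu_*)|\ge c$ by Lemma~\ref{l:lower}. Hence $\kappa>0$.

Integrating \eqref{5.10} over $Z$, we get
\[
\frac{\kappa}{2\pi}\int_\R\frac{d\tau}{(1+\tau^2)(|A(\tau)|^2+\eps)}\le n^2|Z| .
\]
Letting $\eps\to0$, we obtain $\cI<\infty$, contrary to the assumption.
\end{proof}

\begin{corollary}\label{cor}
Let $N=1$, and assume {\rm(H)}. If $|a_{11}|\ne q^{-1/2}$, then $\cB$ has a unique
generalized solution, and
\[
\|y\|_{W_2^1(\Gamma)}\le C\,|1-qa_{11}^2|^{-1/2}\,|y_0|
\]
uniformly for bounded $a_{11}$. For $\mu=\mu_*$ the reverse inequality holds with
another constant. If $|a_{11}|=q^{-1/2}$ and $y_0\ne0$, then $\cB$ has no generalized
solution for almost all $\mu$.
\end{corollary}

\begin{proof}
The function $|A|^{-2}$ has period $2\pi/\ln q$ and mean value
$|1-qa_{11}^2|^{-1}$. So $\cI$ lies between two positive multiples of this value,
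with factors depending only on $q$.
\end{proof}

For a star, Corollary~\ref{cor} contains Theorem~\ref{th:L}. We next compare the
condition $\cI<\infty$ with coercivity. Put $a=(a_{11},\dots,a_{1N})$ and
$r_k=a_{1k}q_k^{1/2}$, so that $r_0=1$.

\begin{theorem}\label{th:metric}
{\rm(a)} Assume {\rm(H)}. An inequality $\cJ(w)\ge\kappa\|w\|^2_{W_2^1(\Gamma)}$ holds
on $\cW$ with some $\kappa>0$ if and only if $\inf_\R|A|>0$.

{\rm(b)} For any $1<q_1<\dots<q_N$ we have $\cI<\infty$ for almost all $a\in\R^N$.

{\rm(c)} Let $N\ge2$, and let $\ln q_1,\dots,\ln q_N$ be linearly independent over
$\mathbb Q$. Then $\inf_\R|A|=0$ on the nonempty open set
\[
\Omega=\Big\{a\in\R^N:\ 2\max_{0\le k\le N}|r_k|<\sum_{k=0}^N|r_k|\Big\},
\]
and $\cI=\infty$ on a dense $G_\delta$ subset of $\Omega$.
\end{theorem}

\begin{proof}
(a) If $\inf|A|>0$, the inequality follows from \eqref{5.3}. Let $\inf|A|=0$ and
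$\eta>0$. The convolution $A$ has real coefficients and is not bounded below. So
there is a real compactly supported $\phi$ with $\|\phi\|=1$ and $\|A\phi\|<\eta$. For
large $s$, let $y\in\cY$ vanish for $t\ge1$ and correspond to the pair
$(U_s\phi,0)$. Then $\max|y|\le C\|EU_s\phi\|\to0$ as $s\to\infty$. The functions
$w=y-y_1(0)y^\circ\in\cW$ therefore satisfy $\|w\|_{W_2^1(\Gamma)}\to1$ and
$\limsup\cJ(w)\le\eta^2$.

(b) For $N=1$ see the proof of Corollary~\ref{cor}. Let $N\ge2$, and let
$r=(r_1,\dots,r_N)$ run over a cube $\mathcal K$. For fixed $\tau$, the value $A(\tau)$
is an affine function of $r$ with $|\partial A/\partial r_1|=1$. The Jacobian of the
map $(r_1,r_2)\mapsto A(\tau)$ has modulus $|\sin((h_2-h_1)\tau)|$. Hence the measure
of $\{r\in\mathcal K:|A(\tau)|\le\eta\}$ does not exceed
\[
C\min\Big\{\eta,\ \frac{\eta^2}{|\sin((h_2-h_1)\tau)|}\Big\}
\le\frac{C\eta^{7/4}}{|\sin((h_2-h_1)\tau)|^{3/4}} .
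\]
Let $M_n(\eta)$ be the measure of $\{\tau\in[n,n+1]:|A(\tau)|\le\eta\}$. By Fubini's
theorem, $\int_{\mathcal K}M_n(\eta)\,dr\le C\eta^{7/4}$ for all $n\in\mathbb Z$.

The derivative $A'(\tau)$ is uniformly bounded. So, for $0<\eta\le1$, the inequality
$M_n(\eta)>0$ implies $M_n(2\eta)\ge c\eta$. In all cases, therefore,
$M_n(\eta)^{2/3}\le C\eta^{-1/3}M_n(2\eta)$. Let $\eta$ run over
$1,2^{-1},2^{-2},\dots$. Then
$\cI\le\pi+C\sum_{n,\eta}(1+n^2)^{-1}\eta^{-2}M_n(\eta)$. Since the function
$s^{2/3}$ is subadditive,
\[
\int_{\mathcal K}\cI^{2/3}\,dr\le
C+C\sum_{n,\eta}(1+n^2)^{-2/3}\,\eta^{-4/3-1/3+7/4}<\infty .
\]

(c) The set $\Omega$ is open and contains the point with $r_1=\dots=r_N=1$. For
$a\in\Omega$ there is a closed planar polygon with side lengths $|r_k|$. In other
words, $1+\sum_{k\ge1}r_k\zeta_k=0$ for some $\zeta_k$ with $|\zeta_k|=1$. By
Kronecker's theorem, there are $\tau_n$ such that $e^{ih_k\tau_n}\to\zeta_k$ for all
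$k\ge1$. Hence $A(\tau_n)\to0$.

By Fatou's lemma, $\cI$ is lower semicontinuous in $a$, so $\{a:\cI=\infty\}$ is a
$G_\delta$ set. To prove density, take $a\in\Omega$ outside the hyperplanes
$1\pm r_1\pm\dots\pm r_N=0$. If all $\zeta_k$ lay on one line through the origin,
this line would contain $-1$. We would then have $\zeta_k=\pm1$, which is excluded.
So two of the $\zeta_k$ are linearly independent over $\R$. For large $n$ we can
therefore change the two corresponding $r_k$ by $O(|A(\tau_n)|)$ so that the new
symbol vanishes at $\tau_n$. A real zero of the symbol makes $\cI$ infinite.
\end{proof}

\begin{example}\label{ex:dioph}
Assume (H), and let the principal part on the root edge be
\[
y'(t)+q_1^{-1/2}y'(t/q_1)+q_2^{-1/2}y'(t/q_2),\qquad
\varrho:=\ln q_2/\ln q_1>1 .
\]
For irrational $\varrho$ the functional is not coercive, by
Theorem~\ref{th:metric}. The function $1+e^{i\theta_1}+e^{i\theta_2}$ has exactly two
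zeros on the torus, $\pm(2\pi/3,-2\pi/3)$, and both are nondegenerate. Hence
$|A(\tau)|^{-2}$ is comparable to $d_+(\tau)^{-2}+d_+(-\tau)^{-2}$, where $d_+(\tau)$ is
the distance from $(h_1\tau,h_2\tau)$ to the first zero.

Put $\xi_n=((3n+1)\varrho+1)/3$. For $h_1\tau=2\pi(n+1/3)+s$ with $|s|\le\pi$, the
distance $d_+(\tau)$ is comparable to $|s|+\operatorname{dist}(\xi_n,\mathbb Z)$.
Integrating over $s$, we see that
\[
\cI<\infty\quad\Longleftrightarrow\quad
\sum_{n\in\mathbb Z}\frac1{(1+n^2)\operatorname{dist}(\xi_n,\mathbb Z)}<\infty .
\]

Let $\varrho=\sqrt2$ and $M\ge2$. Modulo $1$, the points $\xi_n$ with $|n|\le M$ are at
distance at least $c/M$ from each other and from $0$. Hence
$\sum_{|n|\le M}\operatorname{dist}(\xi_n,\mathbb Z)^{-1}\le CM\ln M$, and the series
converges. So the problem is uniquely solvable for all $\mu$.

On the other hand, the sum of the series is lower semicontinuous in $\varrho$, and it
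is infinite at all points $\varrho=(3k-1)/(3n+1)>1$ with $k,n\in\mathbb Z$. So it is
infinite on a dense $G_\delta$ set of irrational $\varrho$. For these $\varrho$ and
$y_0\ne0$, the problem has no solution for almost all $\mu$.
\end{example}

\begin{remark}
The exceptional set in Theorem~\ref{th:main}(ii) may be nonempty. Take $N=1$, $q=4$,
$m=2$, $t_1=1$, $t_2=16$, $a_{11}=1/2$, $a_{21}=3/2$, $\alpha_2=1/27$ and $b_{jk}=0$.
Then $\cI=\infty$. Let $y_1(t)=t-37$ and $y_2(t)=12\min\{t-4,0\}$. Then
$\ell_1y=3/2$, while $\ell_2y$ equals $27/2$ on $(1,4)$ and $18$ on $(4,16)$. Formula
\eqref{3.1} gives $\widehat\ell_1y\equiv9/2$ and $\widehat\ell_2y\equiv9/2$. So $y$ is a
generalized solution of $\cB$ with $y_0=-37$.
\end{remark}

\begin{remark}
Condition (H) cannot simply be omitted. Let $N=1$, $m\ge2$, $|a_{11}|>q^{-1/2}$,
$a_{j1}=0$ for $j\ge2$, and $b_{jk}=0$. Take any nonzero $w_1'\in L_2(t_1/q,t_1)$ with
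zero mean. The rule $w_1'(t/q)=-w_1'(t)/a_{11}$ extends it to a function in
$L_2(0,t_1)$ with zero mean. Putting $w_1(0)=0$ and $w_j=0$ for $j\ge2$, we obtain a
nonzero $w\in\cW$ with $\cJ(w)=0$. Thus uniqueness fails, although $\cI<\infty$.
\end{remark}

\end{document}
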